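# Sharp Spectral Gaps For Nearly Separated Clusters: Weighted Elliptic Operators And Graph Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering detects $K$ clusters through a gap after the $K$-th eigenvalue of a graph Laplacian. We determine the size of this gap when the clusters lie in a background of small density $\epsilon$. For the three-parameter family of operators that arise as large data limits of graph Laplacians, Hoffmann, Hosseini, Oberai and Stuart conjectured that $\sigma_K\asymp\epsilon^q$ and $\sigma_K/\sigma_{K+1}\asymp\epsilon^{\min\{q,p+r\}}$. We prove this for all $K$ and in every dimension, with exact leading constants, when the density decreases from the clusters to the background. For arbitrary transition profiles, the conjecture holds if and only if $\min\{q,p+r\}\le2$. We then give matching upper and lower bounds for graphs built on finite samples, uniformly in $\epsilon$. The classical graph Laplacians attain the conjectured rates once background points have logarithmically many neighbours. Diffusion maps attain both rates only below an explicit critical bandwidth, above which the background behaves as additional clusters.

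## 1 Introduction

Spectral clustering partitions a data set using the first few eigenvectors of a graph Laplacian. Whether these eigenvectors describe the clusters, and whether the number of clusters can be read from the spectrum, depends on a gap between consecutive eigenvalues. The aim of this article is to determine how the gap depends on the normalization of the Laplacian. We work with $K$ dense clusters in a sparse background, and we treat both the large data limit and the graph built on a finite sample.

### 1.1 Background And Literature Review

Graph Laplacians can be normalized in many ways, and the choice affects the output of the algorithm [18, 19]. Suppose the data are drawn from a density $\varrho$ on $\Omega\subset\mathbb R^d$ and the bandwidth of the graph shrinks slowly. Then the usual normalizations converge [6, 9, 10, 12] to multiples of the operators

$$
\mathcal Lu=-\frac1{\varrho^p}\operatorname{div}\Big(\varrho^q\,\nabla\frac{u}{\varrho^r}\Big), \tag{1.1}
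$$

with natural boundary conditions. The unnormalized, symmetric and random walk Laplacians correspond to $(p,q,r)=(1,2,0)$, $(\frac32,2,\frac12)$ and $(2,2,0)$. The diffusion map with parameter $\alpha$ corresponds to $(2-2\alpha,2-2\alpha,0)$. We denote the eigenvalues of $\mathcal L$ by $0=\sigma_1\le\sigma_2\le\cdots$.

Hoffmann, Hosseini, Oberai and Stuart [12] studied (1.1) for densities of order one on the clusters and of order $\epsilon$ away from them. For two clusters, they used a weighted Cheeger inequality to bound $\sigma_2/\sigma_3$ by a power of $\epsilon$. Up to arbitrarily small losses, their exponent is

$$\min\{q,p+r\}-|q-p-r|.$$

This gives no gap for the unnormalized Laplacian. On the basis of computations, they proposed the following law.

**Conjecture 1.1** ([12]). *Let $q>0$ and $p+r>0$. For $K\ge2$ nearly separated clusters,*

$$\sigma_K\asymp\epsilon^q,\qquad \sigma_K/\sigma_{K+1}\asymp\epsilon^{\min\{q,p+r\}}.$$

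Perturbations of a fixed disconnected graph are analyzed by Ng, Jordan and Weiss [15] and by Hoffmann, Hosseini, Ren and Stuart [13]. As in [13, Appendix A], we apply the min-max principle to functions that are constant on the clusters, and to a complement of those functions. In our setting the complement has small eigenvalues of its own, which must be quantified.

The limit problems that we find in the continuum are of a kind familiar from high-contrast media. Capacitance matrices govern small eigenvalues in [1], as capacities do for metastable diffusions [3]. Dirichlet problems on the weakly conducting phase appear in [11, 16]. Our compactness arguments are of this standard type. The additional feature is a layer across which the density passes from order one to order $\epsilon$, and this layer decides whether the conjecture is true.

For finite samples, the spectral convergence theorems of [5, 7] assume a regular density that is bounded below. Their constants are not uniform in $\epsilon$. The deterioration of pointwise error bounds at low density is discussed in [2]. Spectral embeddings of mixture models are studied in [8, 17], and eigengaps for path-based distances in the presence of noise in [14]. We know of no earlier matching bounds for the eigenvalues of these graph Laplacians that are uniform in the background level, the bandwidth and the sample size.

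### 1.2 Problem Setup And Preliminaries

**Assumption 1.** The set $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded connected Lipschitz domain. The clusters $Z_1,\dots,Z_K$, $K\ge2$, are connected open sets with $C^{1,1}$ boundaries. Their closures are disjoint and lie in $\Omega$.

Let $Z=\bigcup_kZ_k$. The *background* $Y=\Omega\setminus\overline Z$ has finitely many connected components $Y^1,\dots,Y^J$. Let $h$ be the signed distance to $\partial Z$, positive in $Y$, and put $Y_t=\{x\in\Omega:h(x)>t\}$. The *transition layer* is $\Lambda_\epsilon=\{0<h<\epsilon\}$.

**Assumption 2.** The probability densities $\varrho_\epsilon$ satisfy the following as $\epsilon\downarrow0$.

- (a) $\varrho_\epsilon\asymp1$ on $Z$, and $\varrho_\epsilon\to\varrho_0$ almost everywhere in $Z$.
- (b) $\varrho_\epsilon\asymp\epsilon$ on $Y_\epsilon$, and $\varrho_\epsilon/\epsilon\to b$ almost everywhere in $Y$.
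- (c) $\epsilon\lesssim\varrho_\epsilon\lesssim1$ on $\Lambda_\epsilon$.

A lower bound such as the one in (c) is indispensable. Without it, a nearly empty shell inside the layer makes $\sigma_K$ arbitrarily small.

**Definition 1.2** (Monotone layer). Let $\mathbf n$ be the outward unit normal of $Z$. The layer is *monotone* if

$$\varrho_\epsilon(y+t\mathbf n(y))\lesssim\varrho_\epsilon(y+t'\mathbf n(y))\qquad\text{for all } y\in\partial Z,\ 0<t'<t<\epsilon.$$

Extend $\varrho_0$ by zero outside $Z$. The contamination model $(1-\epsilon)\varrho_0+\epsilon/|\Omega|$ has a monotone layer. So do the densities obtained, as in [12], by mollifying $\varrho_0$ at scale $\epsilon$, adding $\epsilon$ and normalizing (Appendix A.1).

### 1.3 Main Contributions

Our first result settles Conjecture 1.1.

**Theorem 1.3** (Continuum spectral gap). *Suppose Assumptions 1 and 2 hold, and $q,p+r>0$.*

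- *(i) If the layer is monotone, then Conjecture 1.1 is true. Moreover, every nonzero eigenvalue is asymptotic to an explicit constant times a power of $\epsilon$.*
- *(ii) Over arbitrary layers, the largest possible order of $\sigma_K/\sigma_{K+1}$ is $\epsilon^{\min\{q,p+r,2\}}$. The conjecture holds for all layers if and only if $\min\{q,p+r\}\le2$.*

Our second result concerns graphs with $N$ vertices and bandwidth $\delta$. We state it here for the contamination model and the graph that joins points at distance less than $\delta$. The graph eigenvalues $\hat\sigma_k$ are scaled so as to be comparable with those of (1.1).

**Theorem 1.4** (Graph spectral gap). *Let $\epsilon$ and $\delta$ be small and $C$ large. Each of the following holds with probability at least $1-1/N$.*

- *(i) If $q\ge2$, $p+r>0$ and $N\epsilon\delta^d\ge C\log N$, then the $\hat\sigma_k$ obey both rates in Conjecture 1.1.*
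- *(ii) Consider the diffusion map with $0<\alpha\le1$, so that $q=2-2\alpha$, and put $\gamma=(d+1)/2$. If $N\epsilon^{1+(1-\alpha)/\gamma}\delta^d\ge C\log N$, then*

$$\hat\sigma_2,\dots,\hat\sigma_K\asymp\epsilon^q\kappa,\qquad\hat\sigma_{K+1},\dots,\hat\sigma_{K+J}\asymp\kappa,\qquad\hat\sigma_{K+J+1}\asymp1.$$

*Here $\kappa=\min\{1,\theta/\delta\}$, and the critical bandwidth $\theta$ satisfies*

$$
\theta\asymp\begin{cases}\epsilon^\alpha,&\alpha\gamma<1,\\ \epsilon^\alpha\big(1+(1-\alpha)\log\frac1\epsilon\big),&\alpha\gamma=1,\\ \epsilon^{\alpha^2+(1-\alpha)/\gamma},&\alpha\gamma>1.\end{cases}\tag{1.2}
$$

**Remark 1.5.** The factor $\kappa$ has no counterpart in Theorem 1.3. A background point within distance $\delta$ of a cluster has a large degree, so the diffusion map weakens its edges. These points form an insulating collar around the cluster. If $\delta\gg\theta$, each background component contributes a small eigenvalue, as a cluster would. This happens even for $\alpha=1$, whose continuum limit does not depend on the density.

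The effect also changes the sample size needed. In (i), a fixed small $\delta$ and $N$ of order $\epsilon^{-1}\log(1/\epsilon)$ suffice. In the range of (ii), the continuum rates require $\delta\lesssim\theta\lesssim\epsilon^{\alpha^2}$, and hence $N\gtrsim\epsilon^{-1-d\alpha^2}$. ◇

The precise form of Theorem 1.3 is Theorem 2.6, together with Propositions 2.3 and 2.4. The precise form of Theorem 1.4 is Theorem 3.6, which allows more general kernels and densities. Corollary 3.7 gives the resulting guarantee for the spectral embedding.

### 1.4 Outline

Section 2 treats the continuum operator and section 3 the graph. Section 4 records the cases that remain open. Appendix A contains the geometric and probabilistic estimates.

### 1.5 Notation

We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Constants may depend on the geometry, on $p,q,r$, on the kernel, on the constants in the assumptions and on the index of an eigenvalue. They never depend on $\epsilon$, $\delta$ or $N$. Throughout,

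$$s=p+r,\qquad m=\min\{q,s\},\qquad\lambda=\epsilon^{q-m}=\min\{1,\epsilon^{q-s}\}.$$

In this notation the conjecture reads $\sigma_K\asymp\epsilon^q$ and $\sigma_{K+1}\asymp\lambda$.

## 2 The Large Data Limit: Weighted Elliptic Operators

In subsection 2.1 we put the eigenvalue problem in variational form. Subsection 2.2 controls the transition layer. Subsections 2.3 and 2.4 identify the limits of all eigenvalues, and subsection 2.5 settles the conjecture. Assumptions 1 and 2 are in force, and $q,s>0$.

### 2.1 Set-Up

After the substitution $v=u/\varrho_\epsilon^r$, the $\sigma_k$ are the min-max values of $E/M$ on $H^1(\Omega)$, where

$$E(v)=\int_\Omega\varrho_\epsilon^q|\nabla v|^2,\qquad M(v)=\int_\Omega\varrho_\epsilon^sv^2.$$

Since $\partial Z$ is $C^{1,1}$, we may fix a small $t_0>0$ such that:

- the map $(y,t)\mapsto y+t\mathbf n(y)$ is bi-Lipschitz from $\partial Z\times(-t_0,t_0)$ onto $\{|h|<t_0\}$;
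- $\partial Z$ has tangent balls of radius $t_0$ on both sides;
- the closed $t_0$-neighbourhoods of the clusters are disjoint and lie in $\Omega$.

Fix Lipschitz functions $\chi_k:\Omega\to[0,1]$ that equal $1$ within distance $t_0/3$ of $Z_k$ and vanish beyond distance $2t_0/3$.

The Poincaré inequality on $\Omega$ and the bound $\varrho_\epsilon\gtrsim\epsilon$ give

$$
\|v\|^2_{H^1(\Omega)}\lesssim\|\nabla v\|^2_{L^2(\Omega)}+\|v\|^2_{L^2(Z)}\lesssim\epsilon^{-q}E(v)+\|v\|^2_{L^2(Z)}.\tag{2.1}
$$

We pass to limits using the following standard fact. Let $w_\epsilon\ge0$ be uniformly bounded and converge almost everywhere to $w$. If $\phi_\epsilon\to\phi$ weakly in $L^2$, then $\sqrt{w_\epsilon}\phi_\epsilon\to\sqrt w\phi$ weakly, so

$$\int w|\phi|^2\le\liminf\int w_\epsilon|\phi_\epsilon|^2.\tag{2.2}$$

If $\phi_\epsilon\to\phi$ strongly, then the integrals converge. The weights we use are powers of $\varrho_\epsilon$ on $Z$ and of $\mathbf 1_{Y_\epsilon}\varrho_\epsilon/\epsilon$ on $Y$.

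### 2.2 Mass In The Transition Layer

Put $\xi=\epsilon^2$ if the layer is monotone, and $\xi=\epsilon^{2-m}$ otherwise.

**Lemma 2.1.** *For all $v\in H^1(\Omega)$,*

$$\int_{\Lambda_\epsilon}\varrho_\epsilon^sv^2\lesssim\epsilon\|v\|^2_{H^1(Z)}+\frac{\xi}{\lambda}E(v).$$

*Proof.* By density we may take $v$ smooth. Write $y_t=y+t\mathbf n(y)$. For $0<t<\epsilon$,

$$v(y_t)^2\le2v(y)^2+2\epsilon\int_0^t|\nabla v(y_{t'})|^2\,dt'.$$

Let $0<t'<t$. For any layer, $\varrho_\epsilon(y_t)^s\lesssim1\lesssim\epsilon^{-q}\varrho_\epsilon(y_{t'})^q$. For a monotone layer,

$$\varrho_\epsilon(y_t)^s\lesssim\varrho_\epsilon(y_{t'})^s\lesssim\lambda^{-1}\varrho_\epsilon(y_{t'})^q.$$

Multiply the first display by $\varrho_\epsilon(y_t)^s$ and integrate over $y$ and $t$. By the trace theorem, the first term contributes $O(\epsilon\|v\|^2_{H^1(Z)})$. The second contributes $O(\epsilon^{2-q}E(v))$ in general, and $O(\epsilon^2E(v)/\lambda)$ for a monotone layer. ∎

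**Proposition 2.2.** *We have $\sigma_{K+1}\gtrsim\lambda/(1+\xi)$. Also, $\sigma_k\lesssim\lambda$ for every fixed $k$.*

*Proof.* The functions with mean zero on every cluster form a subspace of codimension $K$. For such $v$, the Poincaré inequality gives $\|v\|^2_{H^1(Z)}\lesssim E(v)$. Using (2.1) on $Y_\epsilon$ and Lemma 2.1 on $\Lambda_\epsilon$, we get

$$M(v)\lesssim(1+\epsilon^{s-q}+\xi/\lambda)E(v)\lesssim(1+\xi)E(v)/\lambda.$$

This proves the lower bound. On a fixed $k$-dimensional subspace of $C_c^\infty(Z)$ we have $E/M\lesssim1$. On such a subspace of $C_c^\infty(Y)$ we have $E/M\lesssim\epsilon^{q-s}$. These prove the upper bound. ∎

### 2.3 The First $K$ Eigenvalues

For $c\in\mathbb R^K$ define

$$\operatorname{Cap}(c)=\min\Big\{\int_Yb^q|\nabla v|^2:\ v\in H^1(\Omega),\ v=c_k\text{ on }Z_k\text{ for all }k\Big\},\qquad|c|_0^2=\sum_kc_k^2\int_{Z_k}\varrho_0^s.$$

The minimizer $Hc$ is unique and linear in $c$. Let $\mu_1\le\dots\le\mu_K$ be the eigenvalues of $\operatorname{Cap}$ relative to $|\cdot|_0^2$. Since $\Omega$ is connected, $\operatorname{Cap}(c)=0$ exactly when $c$ is constant. Hence $\mu_1=0<\mu_2$.

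Let $H^1_Z$ be the space of functions in $H^1(\Omega)$ that vanish on $Z$. The functions that vanish in a neighbourhood of $\overline Z$ are dense in it.

**Proposition 2.3.** *For any layer, $\epsilon^{-q}\sigma_k\to\mu_k$ for $1\le k\le K$.*

*Proof.* *Upper bound.* Since $He_k-\chi_k\in H^1_Z$, we can approximate $He_k$ in $H^1(\Omega)$ by a function $\psi_k$ that equals $\chi_k$ near $\overline Z$. For $v=\sum_kc_k\psi_k$,

$$\epsilon^{-q}E(v)\to\int_Yb^q|\nabla v|^2,\qquad M(v)\to|c|_0^2.$$

Apply the min-max principle and then improve the approximation. This gives $\limsup\epsilon^{-q}\sigma_k\le\mu_k$.

*Lower bound.* Take a sequence along which $\epsilon^{-q}\sigma_k$ tends to its lower limit $\ell$. Let $v^1_\epsilon,\dots,v^k_\epsilon$ be the first $k$ eigenfunctions, orthonormal for $M$. Their energies are $O(\epsilon^q)$. So they are bounded in $H^1(\Omega)$ by (2.1), and their gradients tend to zero in $L^2(Z)$.

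Along a subsequence, $v^j_\epsilon\to v^j$ weakly in $H^1(\Omega)$ and strongly in $L^2(\Omega)$. Each $v^j$ is constant on each cluster; let $c^j\in\mathbb R^K$ list these values. The contribution of $Y_\epsilon$ to $M(v^j_\epsilon)$ is $O(\epsilon^s)$. That of $\Lambda_\epsilon$ is $O(\epsilon)$, by Lemma 2.1. Hence the $c^j$ are orthonormal for $|\cdot|_0$.

For a unit vector $z\in\mathbb R^k$, (2.2) gives

$$\operatorname{Cap}\Big(\sum_jz_jc^j\Big)\le\int_Yb^q\Big|\nabla\sum_jz_jv^j\Big|^2\le\liminf\epsilon^{-q}E\Big(\sum_jz_jv^j_\epsilon\Big)\le\ell.$$

Therefore $\mu_k\le\ell$. ∎

### 2.4 The Remaining Eigenvalues

For pairs $(f,g)\in H^1(Z)\times H^1_Z$ define

$$E_0(f,g)=\int_Z\varrho_0^q|\nabla f|^2+\int_Yb^q|\nabla g|^2,\qquad M_0(f,g)=\int_Z\varrho_0^sf^2+\int_Yb^sg^2.$$

Let $\mathcal X$ be the space of such pairs, with the constraint $g=0$ if $q<s$, and the constraint $\nabla f=0$ if $q>s$. Let $\nu_1\le\nu_2\le\cdots$ be the min-max values of $E_0/M_0$ on $\mathcal X$. Then $\nu_K=0<\nu_{K+1}$, and the positive $\nu_k$ are:

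- the positive weighted Neumann eigenvalues of the clusters, if $q<s$;
- the weighted eigenvalues of the background with a Dirichlet condition on $\partial Z$, if $q>s$;
- the union of these two lists, if $q=s$.

**Proposition 2.4.** *If the layer is monotone or $m<2$, then $\sigma_k/\lambda\to\nu_k$ for every $k$.*

*Proof.* *Upper bound.* By density, it is enough to consider $k$-dimensional subspaces of $\mathcal X$ on which $g$ vanishes near $\overline Z$. Fix a linear extension $f\mapsto\tilde f\in H^1(\Omega)$. When $q>s$, take $\tilde f=\sum_j(f|_{Z_j})\chi_j$. Put $v=\tilde f+\epsilon^{-s/2}g$. For small $\epsilon$,

$$M(v)=\int_{Z\cup\Lambda_\epsilon}\varrho_\epsilon^s\tilde f^2+\int_{Y_\epsilon}(\varrho_\epsilon/\epsilon)^s\big(\epsilon^{s/2}\tilde f+g\big)^2,$$

$$\frac{E(v)}\lambda=\frac1\lambda\int_{Z\cup\Lambda_\epsilon}\varrho_\epsilon^q|\nabla\tilde f|^2+\int_{Y_\epsilon}(\varrho_\epsilon/\epsilon)^q\big|\epsilon^{m/2}\nabla\tilde f+\epsilon^{(m-s)/2}\nabla g\big|^2.$$

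Either $\lambda=1$, or $\nabla\tilde f=0$ near $\overline Z$. Likewise, either $m=s$, or $g=0$. So the two expressions converge to $M_0(f,g)$ and $E_0(f,g)$. It follows that $\limsup\sigma_k/\lambda\le\nu_k$.

*Lower bound.* Take a sequence along which $\sigma_k/\lambda$ tends to its lower limit $\ell$. For each of the first $k$ orthonormal eigenfunctions $v$, put $f_\epsilon=v|_Z$ and $g_\epsilon=\epsilon^{s/2}v$. Since $M(v)=1$ and $E(v)\lesssim\lambda$, we have, using (2.1) for the last bound,

$$\|f_\epsilon\|^2_{L^2(Z)}\lesssim1,\qquad\|\nabla f_\epsilon\|^2_{L^2(Z)}\lesssim\lambda,\qquad\|g_\epsilon\|^2_{H^1(\Omega)}\lesssim\epsilon^{s-m}.$$

Also $g_\epsilon\to0$ in $L^2(Z)$. Along a subsequence, each of the $k$ pairs therefore converges weakly in $H^1$ and strongly in $L^2$ to an element of $\mathcal X$.

The hypothesis gives $\xi\to0$, so by Lemma 2.1 the layer carries no mass in the limit. Hence the $k$ limits are orthonormal for $M_0$. Since $\lambda\le1$ and $\epsilon^{m-s}\ge1$, every linear combination $v$ of the eigenfunctions satisfies

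$$\frac{E(v)}\lambda\ge\int_Z\varrho_\epsilon^q|\nabla f_\epsilon|^2+\int_{Y_\epsilon}(\varrho_\epsilon/\epsilon)^q|\nabla g_\epsilon|^2.$$

By (2.2), $E_0\le\ell M_0$ on the span of the limits. Thus $\nu_k\le\ell$. ∎

### 2.5 The Spectral Gap In The Continuum

The next example shows that Lemma 2.1 cannot be improved for general layers.

**Example 2.5** (A detached shell). Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]\cup[0.45,0.55]$, and equal to $0$ on $[0.2,0.4]\cup[0.6,\infty)$. Let $\varrho_\epsilon$ be proportional to $\epsilon+\psi(h/\epsilon)$. This density satisfies Assumption 2 and $|\nabla\varrho_\epsilon|\lesssim1/\epsilon$. It is smooth if $\partial Z$ is smooth.

Take a Lipschitz function $\phi$ that is supported in $[0.2,0.8]$ and equals $1$ on $[0.4,0.6]$. For $(c,z)\in\mathbb R^K\times\mathbb R$, put $v=\sum_kc_k\chi_k+z\phi(h/\epsilon)$. The gradient of $v$ is supported where $\varrho_\epsilon\asymp\epsilon$. Hence

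$$E(v)\lesssim\epsilon^q|c|^2+\epsilon^{q-1}z^2,\qquad M(v)\gtrsim|c|^2+\epsilon\sum_k(c_k+z)^2\gtrsim|c|^2+\epsilon z^2.$$

It follows that $\sigma_{K+1}\lesssim\epsilon^{q-2}$. ◇

**Theorem 2.6.** *Suppose Assumptions 1 and 2 hold, and $q,s>0$. Then $\sigma_K=(\mu_K+o(1))\epsilon^q$ with $\mu_K>0$, and the following hold.*

- *(i) If the layer is monotone or $m<2$, then*
$$\frac{\sigma_K}{\sigma_{K+1}}=\Big(\frac{\mu_K}{\nu_{K+1}}+o(1)\Big)\epsilon^m.$$
- *(ii) For every layer, $\epsilon^m\lesssim\sigma_K/\sigma_{K+1}\lesssim\epsilon^{\min\{m,2\}}$.*
- *(iii) If $m>2$, then Example 2.5 has $\sigma_K/\sigma_{K+1}\asymp\epsilon^2$.*

*Proof.* The first assertion and (i) follow from Propositions 2.3 and 2.4. Proposition 2.2 gives $\epsilon^m\lesssim\sigma_K/\sigma_{K+1}\lesssim\epsilon^m+\epsilon^2$, which is (ii). Part (iii) follows from (ii) and the bound in Example 2.5. ∎

Part (iii) includes the balanced case $q=s>2$. In that range, bounds on the size and the gradient of the density do not by themselves keep $\sigma_{K+1}$ bounded away from zero.

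## 3 Finite Data: Graph Laplacians

Subsection 3.1 defines the graph, and subsection 3.2 describes its structure near a cluster. In subsection 3.3 we interpolate functions on the vertices, separately on the clusters and on the background. Subsection 3.4 bounds the jump between the two interpolants, which is the central estimate. Subsection 3.5 controls the mass, and subsection 3.6 determines the spectrum.

### 3.1 Set-Up

We keep Assumption 1 and replace Assumption 2 by the following. No continuity of the density is required.

**Assumption 3.** The points $x_1,\dots,x_N$ are i.i.d. with a density $\varrho$ such that $\varrho\asymp1$ on $Z$ and $\varrho\asymp\epsilon$ on $Y$. The kernel $\eta$ vanishes on $[1,\infty)$, and $\eta(t)\asymp(1-t)^\zeta$ on $[0,1)$ for some $\zeta\ge0$.

Put $\alpha=1-q/2$ and $\gamma=\zeta+(d+1)/2$. With $A_{ii}=0$, define

$$A_{ij}=\frac{\eta(|x_i-x_j|/\delta)}{N\delta^d},\qquad a_i=\sum_jA_{ij},\qquad W_{ij}=\frac{A_{ij}}{(a_ia_j)^\alpha},\qquad D_i=\sum_jW_{ij}.$$

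The graph Laplacian associated with (1.1) in [12] is, up to scaling,

$$\delta^{-2}D^{\frac{1-p}{q-1}}(D-W)D^{-\frac r{q-1}},\qquad D=\operatorname{diag}(D_i).$$

Its eigenvalues $\hat\sigma_k$ are the min-max values of $\mathsf E/\mathsf M$ on $\mathbb R^N$, where

$$\mathsf E(v)=\frac1{2N\delta^2}\sum_{i,j}W_{ij}(v_i-v_j)^2,\qquad\mathsf M(v)=\frac1N\sum_i\pi_iv_i^2,\qquad\pi_i=D_i^{\frac{s-1}{q-1}}.$$

We consider two ranges of parameters.

- **Case I:** $q\ge2$ and $s>0$. This includes the unnormalized, symmetric and random walk Laplacians.
- **Case II:** $0\le q<2$ and $s=q$. Here $\pi_i=D_i$, a definition that we also use when $q=1$. These are the diffusion maps with $0<\alpha\le1$.

Set $\tau=\frac18$ in Case I and $\tau=\frac18\epsilon^{q/(2\gamma)}$ in Case II. Define

$$\theta=\epsilon^\alpha\int_\tau^1t^{-\alpha\gamma}\,dt,\qquad\kappa=\min\{1,\theta/\delta\}.$$

In Case I we have $\theta\gtrsim1$, so $\kappa=1$ for small $\delta$. In Case II, evaluating the integral gives (1.2). In both cases,

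$$
\max\{\epsilon,\epsilon^{q/2}\}\lesssim\tau^\gamma,\qquad\epsilon^q\theta=\epsilon^{1+q/2}\int_\tau^1t^{-\alpha\gamma}\,dt\gtrsim\epsilon^{1+q/2}\tau^{1-\alpha\gamma}.\tag{3.1}
$$

For a sufficiently small $c_0$ and a sufficiently large $C_0$, we assume

$$\epsilon,\delta\le c_0,\qquad N\ge2,\qquad N\tau\epsilon\delta^d\ge C_0\log N.\tag{3.2}$$

### 3.2 Structure Of The Graph Near A Cluster

The *collar* is the set $\{0\le h<\delta\}$. For $x_i$ in the collar, put $t_i=1-h(x_i)/\delta$. We split the vertex set $V$ into four parts:

- $V_0$, the vertices in $Z$;
- $V_1$, the collar vertices with $t_i>\tau$;
- $V_2$, the collar vertices with $t_i\le\tau$;
- $V_3$, the remaining vertices, which almost surely lie in $Y_\delta$.

No edge joins $V_0$ to $V_3$. For $S\subset V$, write $A_i(S)=\sum_{j\in S}A_{ij}$ and $W_i(S)=\sum_{j\in S}W_{ij}$. For $i\in V_1$, put

$$\beta_i=\epsilon^{q/2}t_i^{-\alpha\gamma}.$$

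This quantity will measure the conductance that vertex $i$ provides between a cluster and the background. The next lemma is proved in Appendix A.2.

**Lemma 3.1.** *Under (3.2), the following hold with probability at least $1-1/N$.*

- *(a) On $V_0$, $a_i\asymp A_i(V_0)\asymp1$. On $V_1$, $a_i\asymp A_i(V_0)\asymp t_i^\gamma$. On $V_2$, $\epsilon\lesssim a_i\lesssim\tau^\gamma$. On $V_3$, $a_i\asymp\epsilon$.*
- *(b) For all $i$, $A_i(V\setminus V_0)\lesssim\epsilon$. For $i\in V_2$, $A_i(V_1)\gtrsim\epsilon$ and $A_i(V_3)\gtrsim\epsilon$.*
- *(c) Every ball of radius $\delta/16$ or $\delta/8$ centred in $Z$ contains $\asymp N\delta^d$ vertices of $V_0$. Every such ball centred in $Y_\delta$ contains $\asymp N\epsilon\delta^d$ vertices of $V_3$.*
- *(d) $|V\setminus V_0|\lesssim N\epsilon$ and $|V_2|\lesssim N\epsilon\delta\tau$.*
- *(e) For all $x\in\Omega$, and all $x'$ with $\delta<h(x')<9\delta/8$,*
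$$\sum_{i\in V_1,\ |x_i-x|<2\delta}\beta_i\ \lesssim\ N\delta^d\epsilon^q\theta\ \lesssim\sum_{i\in V_1,\ |x_i-x'|<3\delta/4}\beta_i.$$

The rest of this section is deterministic and takes place on this event.

**Lemma 3.2** (Degrees).

- *(a) On $V_0$, $D_i\asymp1$. On $V_1$, $D_i\asymp W_i(V_0)\gtrsim\beta_i$. On $V_3$, $W_i(V_3)\lesssim\epsilon^{q-1}$. If $h(x_i)>2\delta$, then $D_i\asymp\epsilon^{q-1}$.*
- *(b) In Case I, $D_i\asymp W_i(V_0\cup V_1)$ on $V_2$, and $\epsilon^{q-1}\lesssim D_i\lesssim1$ on $V$.*
- *(c) In Case II, $D_i\asymp W_i(V_3)$ on $V_2$, and $D_i\lesssim\epsilon^{q-1}$ on $V_3$. Moreover,*
$$\sum_{i\in V_0\cup V_1}W_i(V_2\cup V_3)\lesssim N\delta\epsilon^q\theta.\tag{3.3}$$

*Proof.* We have $\epsilon\lesssim a_j\lesssim1$ for all $j$, and $1-\alpha=q/2$. So Lemma 3.1(a,b) gives

$$W_i(V_0)\asymp a_i^{-\alpha}A_i(V_0),\qquad W_i(V\setminus V_0)\lesssim a_i^{-\alpha}\max\{\epsilon,\epsilon^{q/2}\}.\tag{3.4}$$

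(a) On $V_0\cup V_1$, (3.1) shows that $A_i(V_0)\gtrsim\max\{\epsilon,\epsilon^{q/2}\}$. With (3.4), this proves the first two claims. If $i,j\in V_3$, then $W_{ij}\asymp\epsilon^{q-2}A_{ij}$. This proves the other two, because a vertex with $h(x_i)>2\delta$ has all its neighbours in $V_3$.

(b) Here $\alpha\le0$, and $a_j\asymp1$ on $V_0\cup V_1$. For $i\in V_2$, (3.4) and the bound $A_i(V_1)\gtrsim\epsilon$ give

$$D_i\lesssim a_i^{-\alpha}\big(A_i(V_0)+\epsilon\big)\lesssim a_i^{-\alpha}A_i(V_0\cup V_1)\asymp W_i(V_0\cup V_1).$$

The bounds on all of $V$ follow from $\epsilon^{q-2}A_{ij}\lesssim W_{ij}\lesssim A_{ij}$.

(c) Here $\tau^\gamma\asymp\epsilon^{q/2}\ge\epsilon$. On $V_2\cup V_3$, (3.4) gives $D_i\lesssim a_i^{-\alpha}\epsilon^{q/2}$. On $V_3$ this is of order $\epsilon^{q-1}$. On $V_2$ it is $O(W_i(V_3))$, because $A_i(V_3)\gtrsim\epsilon$.

The left side of (3.3) equals

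$$\sum_{i\in V_1}W_i(V_2\cup V_3)+\sum_{i\in V_2}W_i(V_0)\lesssim\sum_{i\in V_1}\beta_i+|V_2|\,\tau^{\gamma(1-\alpha)}.$$

Cover the collar by $O(\delta^{1-d})$ balls of radius $2\delta$. Lemma 3.1(e) then bounds the first term by $O(N\delta\epsilon^q\theta)$. The second term is $O(N\delta\epsilon^{1+q/2}\tau^{1-\alpha\gamma})$ by Lemma 3.1(d), and (3.1) completes the proof. ∎

### 3.3 Interpolation Of Functions On The Vertices

We pass from the graph to the continuum by local averaging, as in [4, 7]. Let $(O,I,n,w)$ stand for either $(Z,V_0,N,1)$ or $(Y_\delta,V_3,N\epsilon,\epsilon^q)$. For $x\in O$, put

$$I(x)=\{j\in I:|x_j-x|<\delta/8\},\qquad\phi_j(x)=\Big(1-\frac{8|x-x_j|}\delta\Big)_+,\qquad U(x)=\frac{\sum_{j\in I}\phi_j(x)v_j}{\sum_{j\in I}\phi_j(x)}.$$

Rescaling the normal coordinate from $(0,t_0)$ to $(\delta,t_0)$ maps $Y$ onto $Y_\delta$, with bi-Lipschitz constants independent of $\delta$. Therefore the following facts hold uniformly in $\delta$:

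- a ball of radius comparable to $\delta$ centred in $O$ meets $O$ in volume $\asymp\delta^d$;
- each component of $O$ satisfies a Poincaré inequality.

Let $O'$ be a component of $O$, and let $\phi\in H^1(O')$. The one-dimensional Sobolev inequality along normals gives

$$\int_{O'\cap\{|h|<2\delta\}}\phi^2\lesssim\delta\,\|\phi\|^2_{H^1(O')}.\tag{3.5}$$

**Lemma 3.3.** *For every vertex $i\in V$ and every $x\in O$,*

$$(v_i-U(x))^2\lesssim\frac1{n\delta^d}\sum_{j\in I(x)}(v_i-v_j)^2.\tag{3.6}$$

*Moreover, $\int_O|\nabla U|^2\lesssim\mathsf E(v)/w$. For weights $0\le\omega_j\lesssim1$,*

$$\frac1n\sum_{j\in I}\omega_jv_j^2\lesssim\int_O\bar\omega\,U^2+\frac{\delta^2}w\mathsf E(v),\qquad\text{where }\bar\omega(x)=\frac1{n\delta^d}\sum_{j\in I(x)}\omega_j.\tag{3.7}$$

*Proof.* By Lemma 3.1(c), both $|I(x)|$ and $\sum_j\phi_j(x)$ are of order $n\delta^d$. So (3.6) follows from Jensen's inequality. Put

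$$T(x)=\frac1{n\delta^d}\sum_{i\in I(x)}(v_i-U(x))^2.$$

Distinct $i,j\in I$ at distance less than $\delta/4$ satisfy $W_{ij}/N\asymp w/(n^2\delta^d)$. Hence (3.6) gives

$$\int_OT\lesssim\frac1{n^2\delta^d}\sum_{i,j\in I,\ |x_i-x_j|<\delta/4}(v_i-v_j)^2\lesssim\frac{\delta^2}w\mathsf E(v).$$

Since $\nabla U=\sum_j(v_j-U)\nabla\phi_j/\sum_j\phi_j$, we have $|\nabla U|^2\lesssim T/\delta^2$. This proves the gradient bound. Finally,

$$\frac1n\sum_{j\in I}\omega_jv_j^2\lesssim\int_O\frac1{n\delta^d}\sum_{j\in I(x)}\omega_jv_j^2\,dx\lesssim\int_O\big(\bar\omega U^2+T\big).\qquad∎$$

Write $F$ for the interpolant on $Z$ and $G$ for the interpolant on $Y_\delta$. Let $\bar F_k$ be the mean of $F$ on $Z_k$, and let $\bar G_l$ be the mean of $G$ on $Y^l\cap Y_\delta$. These means are linear in $v$. The Poincaré inequality gives

$$\|F-\bar F_k\|^2_{H^1(Z_k)}\lesssim\mathsf E(v),\qquad\|G-\bar G_l\|^2_{H^1(Y^l\cap Y_\delta)}\lesssim\epsilon^{-q}\mathsf E(v).\tag{3.8}$$

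### 3.4 The Resistance Of The Collar

Call $Z_k$ and $Y^l$ *adjacent* if their boundaries meet. In that case they share a whole component of $\partial Z$.

**Proposition 3.4.** *If $Z_k$ and $Y^l$ are adjacent, then*

$$(\bar F_k-\bar G_l)^2\lesssim\frac{\mathsf E(v)}{\epsilon^q\kappa}.$$

*Proof.* Subtract a constant from $v$ so that $\bar F_k=0$. Let $P$ be the set of vertices of $V_1$ within distance $\delta$ of $Z_k$.

*Step 1: from the cluster to the collar.* For $i\in P$ and $j\in V_0$, put

$$R_{ij}=\frac{\beta_iW_{ij}}{W_i(V_0)},\qquad\omega_j=\sum_{i\in P}R_{ij}.$$

Then $\sum_jR_{ij}=\beta_i$. By Lemma 3.2(a), $R_{ij}\lesssim W_{ij}$ and $\omega_j\lesssim D_j\lesssim1$. Using $v_i^2\le2v_j^2+2(v_i-v_j)^2$, we get

$$\frac1N\sum_{i\in P}\beta_iv_i^2\lesssim\frac1N\sum_{j\in V_0}\omega_jv_j^2+\delta^2\mathsf E(v).$$

The local average $\bar\omega$ vanishes outside $Z_k\cap\{h>-2\delta\}$. By Lemma 3.1(e),

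$$\bar\omega(x)\le\frac1{N\delta^d}\sum_{i\in P,\ |x_i-x|<2\delta}\beta_i\lesssim\epsilon^q\theta.$$

Now (3.7), (3.5) and (3.8) give

$$\frac1N\sum_{i\in P}\beta_iv_i^2\lesssim\big(\epsilon^q\theta\delta+\delta^2\big)\mathsf E(v).\tag{3.9}$$

*Step 2: from the collar to the background.* Let

$$S=\{x\in Y^l:\ \delta<\operatorname{dist}(x,Z_k)<9\delta/8\},$$

which has volume $\asymp\delta$. Take $x\in S$, and take $i\in V_1$ with $|x_i-x|<3\delta/4$. Then $i\in P$. Every $j\in V_3$ within distance $\delta/8$ of $x$ satisfies $|x_i-x_j|<7\delta/8$, so

$$W_{ij}\asymp\frac{t_i^{-\alpha\gamma}\epsilon^{-\alpha}}{N\delta^d}=\frac{\beta_i}{N\epsilon\delta^d}.$$

By (3.6),

$$\beta_iG(x)^2\lesssim\beta_iv_i^2+\sum_jW_{ij}(v_i-v_j)^2.$$

Sum over these $i$ and apply the lower bound in Lemma 3.1(e). Then integrate over $x\in S$, noting that each $i$ is counted on a set of volume $O(\delta^d)$. This gives

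$$\epsilon^q\theta\int_SG^2\lesssim\frac1N\sum_{i\in P}\beta_iv_i^2+\delta^2\mathsf E(v).$$

Combining this with (3.9), (3.5) and (3.8), we conclude that

$$\bar G_l^2\lesssim\frac1\delta\int_SG^2+\frac1\delta\int_S(G-\bar G_l)^2\lesssim\Big(1+\frac\delta{\epsilon^q\theta}+\frac1{\epsilon^q}\Big)\mathsf E(v).\qquad∎$$

Since $\Omega$ is connected, adjacency defines a connected graph on the clusters and the background components. Following paths in this graph, we obtain

$$|\bar F|^2+|\bar G|^2\lesssim\bar F_1^2+\frac{\mathsf E(v)}{\epsilon^q\kappa}.\tag{3.10}$$

### 3.5 Control Of The Mass

Regard $\chi_k$ as a function on the vertices. It changes only along edges in $\{h>2\delta\}$, and there by $O(\delta)$. So Lemmas 3.1(d) and 3.2(a) give

$$\mathsf E(\chi_k)\lesssim\epsilon^q.\tag{3.11}$$

**Proposition 3.5.** *For all $v\in\mathbb R^N$,*

$$\frac1N\sum_iD_iv_i^2\lesssim|\bar F|^2+\epsilon^q|\bar G|^2+\mathsf E(v),\tag{3.12}$$

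$$\mathsf M(v)\lesssim|\bar F|^2+\frac{\mathsf E(v)}{\lambda\kappa}.\tag{3.13}$$

*Proof.* Let $Q$ denote the right side of (3.12), and write $\|v\|_S^2=N^{-1}\sum_{i\in S}D_iv_i^2$. Taking $\omega\equiv1$ in (3.7) and using (3.8), we get

$$\|v\|^2_{V_0}\lesssim Q,\qquad\frac{\epsilon^{q-1}}N\sum_{i\in V_3}v_i^2\lesssim Q.\tag{3.14}$$

For any $S,S'\subset V$, the inequality $v_i^2\le2v_j^2+2(v_i-v_j)^2$ gives

$$\frac1N\sum_{i\in S}W_i(S')v_i^2\le2\|v\|^2_{S'}+4\delta^2\mathsf E(v).\tag{3.15}$$

We apply (3.15) together with Lemma 3.2. The choice $(S,S')=(V_1,V_0)$ shows that $\|v\|^2_{V_1}\lesssim Q$. The remaining two sets are handled in a different order in the two cases.

- In Case I, the choice $(V_2,V_0\cup V_1)$ gives $\|v\|^2_{V_2}\lesssim Q$. On $V_3$, write $D_i=W_i(V_3)+W_i(V_1\cup V_2)$. The first part is controlled by (3.14), and the second by the choice $(V_3,V_1\cup V_2)$.
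- In Case II, (3.14) gives $\|v\|^2_{V_3}\lesssim Q$. The choice $(V_2,V_3)$ then gives $\|v\|^2_{V_2}\lesssim Q$.

This proves (3.12). With (3.10), it implies

$$\|v\|_V^2\lesssim|\bar F|^2+\mathsf E(v)/\kappa,\tag{3.16}$$

which is (3.13) in Case II.

In Case I we have $\kappa=1$, and Lemma 3.2(b) gives

$$\pi_i=D_i\cdot D_i^{\frac{s-q}{q-1}}\lesssim D_i/\lambda,\qquad\pi_i\lesssim\max\{1,\epsilon^{s-1}\}\le1/\epsilon.$$

Also $\pi_i\asymp1$ on $V_0$, and $|V\setminus V_0|\lesssim N\epsilon$. Hence $\mathsf M(\chi_k)\lesssim1$.

Put $v'=v-\sum_k\bar F_k\chi_k$. All cluster means of its interpolant vanish. By (3.16) and (3.11),

$$\mathsf M(v')\lesssim\mathsf E(v')/\lambda\lesssim\big(\mathsf E(v)+\epsilon^q|\bar F|^2\big)/\lambda.$$

Since $\epsilon^q\le\lambda$, the triangle inequality gives (3.13). ∎

### 3.6 The Spectral Gap On The Graph

**Theorem 3.6.** *Suppose Assumptions 1 and 3 and condition (3.2) hold, in Case I or Case II. With probability at least $1-1/N$,*

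$$\hat\sigma_k\asymp\begin{cases}\epsilon^q\kappa,&2\le k\le K,\\ \lambda\kappa,&K<k\le K+J,\\ \lambda,&k=K+J+1.\end{cases}$$

*In particular, $\hat\sigma_K/\hat\sigma_{K+1}\asymp\epsilon^{\min\{q,s\}}$.*

*Proof.* *Lower bounds.* We apply the max-min principle to three subspaces.

- On $\{\bar F_1=0\}$, (3.10) and (3.13) give $\mathsf M\lesssim\mathsf E/(\epsilon^q\kappa)$. Hence $\hat\sigma_2\gtrsim\epsilon^q\kappa$.
- On $\{\bar F=0\}$, (3.13) gives $\mathsf M\lesssim\mathsf E/(\lambda\kappa)$. Hence $\hat\sigma_{K+1}\gtrsim\lambda\kappa$. In Case I, where $\kappa=1$, this also gives $\hat\sigma_{K+J+1}\gtrsim\lambda$.
- In Case II, (3.12) gives $\mathsf M\lesssim\mathsf E$ on $\{\bar F=0,\ \bar G=0\}$. Hence $\hat\sigma_{K+J+1}\gtrsim1=\lambda$.

*Upper bounds.* By Lemmas 3.1(c) and 3.2(a), a fixed ball compactly contained in $Z$ has $\mathsf M$-mass of order $1$. A fixed ball compactly contained in $Y$ has mass of order $\epsilon^s$. Thus $\mathsf M(\sum_kc_k\chi_k)\gtrsim|c|^2$, and (3.11) gives $\hat\sigma_K\lesssim\epsilon^q$.

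Next, take $K+J+1$ fixed Lipschitz bump functions with disjoint compact supports. If they are supported in $Z$, then $\mathsf E/\mathsf M\lesssim1$ on their span. If they are supported in $Y$, the argument for (3.11) gives $\mathsf E/\mathsf M\lesssim\epsilon^{q-s}$. Hence $\hat\sigma_{K+J+1}\lesssim\lambda$. This completes the proof when $\kappa=1$.

It remains to treat Case II with $\kappa=\theta/\delta$. Given $f\in\mathbb R^K$ and $g\in\mathbb R^J$, let $v=f_k$ on the vertices of $V_0\cup V_1$ within distance $\delta$ of $Z_k$. Let $v=g_l$ on the vertices of $V_2\cup V_3$ in $Y^l$.

Distinct clusters are at positive distance from one another, and so are distinct background components. Hence $v$ changes only across the cut in (3.3), and

$$\mathsf E(v)\lesssim\epsilon^q\kappa\big(|f|^2+|g|^2\big),\qquad\mathsf M(v)\gtrsim|f|^2+\epsilon^q|g|^2.$$

Taking $g=0$ gives $\hat\sigma_K\lesssim\epsilon^q\kappa$. Allowing all $(f,g)$ gives $\hat\sigma_{K+J}\lesssim\kappa$. ∎

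**Corollary 3.7** (Spectral embedding). *In the setting of Theorem 3.6, suppose also that $q>0$. Let $v^1,\dots,v^K$ be the first $K$ eigenvectors of $\mathsf E$ relative to $\mathsf M$, orthonormal for $\mathsf M$, and put $\Psi_i=(v_i^1,\dots,v_i^K)$. On the same event, there are points $y_1,\dots,y_K\in\mathbb R^K$ such that*

$$\min_{k\ne l}|y_k-y_l|\gtrsim1,\qquad\frac1N\sum_k\sum_{x_i\in Z_k}|\Psi_i-y_k|^2\lesssim\epsilon^q\kappa.$$

*Proof.* Let the $j$-th coordinate of $y_k$ be the mean $\bar F_k$ computed from $v^j$. Apply (3.7) to $v^j-\bar F_k$, with $\omega$ the indicator of $Z_k$. Together with (3.8) and $\mathsf E(v^j)\le\hat\sigma_K$, this proves the second bound.

For a unit vector $c\in\mathbb R^K$, apply (3.13) to $\sum_jc_jv^j$. This gives $1\lesssim\sum_k(y_k\cdot c)^2+\epsilon^m$. For small $\epsilon$, the square matrix with rows $y_k$ therefore has least singular value bounded below. This proves the first bound. ∎

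## 4 Conclusions

We have proved the conjectured spectral gap for nearly separated clusters and found exactly when it requires a condition on the transition layer. In the continuum, the first $K$ eigenvalues are determined by the capacitances between the clusters. The next eigenvalue comes from the clusters when $q<p+r$, and from the background when $q>p+r$. On finite graphs, the ratio $\hat\sigma_K/\hat\sigma_{K+1}$ has order $\epsilon$ for the unnormalized Laplacian and order $\epsilon^2$ for the symmetric and random walk Laplacians. Diffusion maps keep the conjectured ratio, but above the critical bandwidth both eigenvalues fall below their continuum orders.

The graph theorem determines orders of magnitude rather than leading constants. It is proved for compactly supported kernels and for densities without a transition layer, and it does not cover $q<2$ with $p+r\ne q$. It would be interesting to find the critical bandwidth for Gaussian kernels, and to identify the limiting operator when $\delta/\theta$ tends to a positive constant.

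## Appendix A. Geometric And Sampling Estimates

### A.1 Mollified Densities

Let $g_\epsilon$ be a radial nonincreasing mollifier supported in the ball of radius $\epsilon$. The density proportional to $\epsilon+g_\epsilon*\varrho_0$ satisfies Assumption 2 and is comparable to $\epsilon+g_\epsilon*\mathbf 1_Z$. We check that its layer is monotone.

Fix $y\in\partial Z$. For $0<t<\epsilon$, only points $z\in Z$ with $|z-y|<2\epsilon$ contribute to $(g_\epsilon*\mathbf 1_Z)(y+t\mathbf n)$. For these points, the exterior tangent ball gives

$$(z-y)\cdot\mathbf n\le\frac{|z-y|^2}{2t_0}\le\frac{2\epsilon^2}{t_0}.$$

So for $t\ge2\epsilon^2/t_0$, the distance $|z-y-t\mathbf n|$ increases with $t$, and the convolution is nonincreasing. For smaller $t$, the convolution tends uniformly to $1/2$. Since it never exceeds $1$, Definition 1.2 holds.

### A.2 Proof Of Lemma 3.1

We first estimate the weight between a collar point and its cluster.

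**Lemma A.1.** *If $h(x)=(1-t)\delta$ with $0<t\le1$, then*

$$\delta^{-d}\int_Z\eta(|x-z|/\delta)\,dz\asymp t^\gamma.$$

*Proof.* Write $h=h(x)$. Consider the two tangent balls of radius $t_0$ at the boundary point nearest to $x$. Take a point at distance $\rho\in(h,\delta)$ from $x$, at angle $\varphi$ to the inward normal. By the law of cosines, it lies in the interior ball if

$$1-\cos\varphi<\frac{(\rho-h)(2t_0+h-\rho)}{2\rho(t_0+h)}.$$

It lies in the exterior ball, and hence outside $Z$, if

$$1-\cos\varphi>\frac{(\rho-h)(2t_0+\rho-h)}{2\rho(t_0-h)}.$$

Both thresholds are comparable to $(\rho-h)/\rho$. So $Z$ occupies a fraction $\asymp((\rho-h)/\rho)^{(d-1)/2}$ of the sphere of radius $\rho$ about $x$. Substituting $\rho=u\delta$, the integral is comparable to

$$\int_{1-t}^1(1-u)^\zeta\big(u(u-1+t)\big)^{(d-1)/2}\,du\asymp t^{\zeta+(d+1)/2}.\qquad∎$$

*Proof of Lemma 3.1.* We use the Chernoff bounds in the following form. Let $X$ be a sum of independent random variables in $[0,B]$. Then

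$$\mathbb P(X\ge2\mu)\le e^{-\mu/(3B)}\ \text{ if }\mathbb EX\le\mu,\qquad\mathbb P(X\le\mu/2)\le e^{-\mu/(8B)}\ \text{ if }\mathbb EX\ge\mu.$$

We check that each claim follows from bounds of this form with $\mu/B\gtrsim N\tau\epsilon\delta^d$.

*Parts (a) and (b).* Condition on $x_i$. The summands $A_{ij}$ are then independent and of size $O(1/(N\delta^d))$. The mean of $A_i(V_0)$ is of order $1$ on $V_0$, and of order $t_i^\gamma$ in the collar by Lemma A.1. It is zero on $V_3$. The mean of $A_i(V\setminus V_0)$ is always $O(\epsilon)$, and it is of order $\epsilon$ when $x_i\in Y$.

For $i\in V_2$, we have $7\delta/8\le h(x_i)<\delta$. Consider the balls of radius $\delta/8$ centred on the normal through $x_i$, at heights $\delta/2$ and $5\delta/4$. They lie within distance $5\delta/8$ of $x_i$, in the regions that define $V_1$ and $V_3$ respectively. Hence $A_i(V_1)$ and $A_i(V_3)$ have means of order $\epsilon$.

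In view of (3.1), all the stated bounds hold for the means, with $\mu\gtrsim\epsilon$. Thus $\mu/B\gtrsim N\epsilon\delta^d$.

*Parts (c) and (d).* These are counts, so $B=1$. Their means have the stated orders, and each is at least of order $N\tau\epsilon\delta^d$. To make (c) uniform in the centre, apply the bounds to balls of radii $\delta/32$ and $\delta/4$ centred on $\delta/100$-nets of $Z$ and $Y_\delta$.

*Part (e).* Use $\delta/100$-nets of the two sets of centres. Take balls of radius $3\delta$ for the upper bound and of radius $0.7\delta$ for the lower bound.

Each level set $\{h=(1-t)\delta\}$ meets such a ball in area $O(\delta^{d-1})$. For the smaller balls the area is also $\gtrsim\delta^{d-1}$ when $0<t<1/2$, because the level set passes within distance $5\delta/8$ of the centre. Since $\tau\le1/8$, the integrals of $t^{-\alpha\gamma}$ over $(\tau,1/2)$ and $(\tau,1)$ are comparable. Integrating in normal coordinates, the required upper and lower bounds on the means hold with

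$$\mu\asymp N\delta^d\epsilon^{1+q/2}\int_\tau^1t^{-\alpha\gamma}\,dt=N\delta^d\epsilon^q\theta.$$

The summands are $O(\epsilon^{q/2}\tau^{-\alpha\gamma})$. So (3.1) gives $\mu/B\gtrsim N\tau\epsilon\delta^d$.

In total we have used $O(N+\delta^{-d})=O(N)$ bounds. By (3.2), each fails with probability at most $N^{-cC_0}$, where $c>0$ does not depend on $C_0$. For large $C_0$, the total failure probability is at most $1/N$. ∎
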